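# On Minimum-Error Linear Transforms for Detection With Partial Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** A detector that stores only $k$ linear measurements of a Gaussian codebook must identify a codeword observed in colored Gaussian noise. Özyeşil, Mıhçak and Altuğ minimized an expected Chernoff bound for this problem, with two codewords and one matrix applied to both. We minimize the exact error probability and allow measurements that mix the codewords. For any number of codewords and any positive definite covariances, we find the optimum among transforms that are invariant under relabeling of the codewords, and we determine all optimal common matrices. We then drop the invariance. For two codewords, storing a projection of their difference is exactly optimal among all linear transforms under an explicit low-SNR condition. For two codewords and $k$ at most the block length, we find the high-SNR minimum error, including its constant; for even $k$ it decays with twice the exponent of the earlier design. For two codewords with proportional signal and noise covariances, we find the optimal error exponent at every SNR.

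## I. Introduction

In *detection with partial information*, introduced by Özyeşil, Mıhçak and Altuğ [1], the transmitter holds a codebook and the receiver holds only a low-dimensional linear image of it. The model describes searches based on robust hashes, and receivers with limited memory. The design question is which linear image the receiver should keep.

The main result of [1], Theorem 4.1, gives a family of transforms that minimize an expected Chernoff bound for two codewords. It leaves two matters open:

- The criterion is a bound. Minimizing the error probability itself is regarded as intractable in [1, Remark 4.1], and only a union bound is suggested for larger codebooks.
- The same matrix is applied to each codeword separately. A receiver whose only constraint is memory could store any $k$ linear functionals of the whole codebook.

We address both. With $L$ codewords of length $n$ and mode signal-to-noise ratios (SNRs) $\gamma_1\ge\dots\ge\gamma_n$, our contributions are the following.

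- For all $L$, $k$ and covariances, we minimize the exact error probability over *symmetric* transforms, a class that contains those of [1]. Among common matrices, the design of [1] is exactly optimal for every $L$, and there are no other optimizers (Theorem 4.1).
- Over *all* linear transforms, we prove three results:
  - If $L=2$, $2\le k\le n$ and $7\gamma_1^2\le(1-1/k)\gamma_k$, the exact minimizers store $k$ leading modes of the difference of the codewords (Theorem 5.1).
  - At high SNR, we find the optimal decay order for every $L$, and the sharp asymptotics for $L=2$, $k\le n$ (Theorem 5.2).
  - If $L=2$ and all $\gamma_j$ are equal, we find the optimal exponent at every SNR. It strictly exceeds that of [1] at equal storage (Theorem 5.3).

Sec. II states the problem and Sec. III derives the error probability. Secs. IV and V treat symmetric and unrestricted transforms. Sec. VI gives numerical values and Sec. VII concludes. The longer proofs are in the appendices.

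## II. Notation and Problem Statement

### A. Notation

We write $\varphi$ for the standard normal density in any dimension, $Q$ for the normal tail function, and $V_k$ for the volume of the unit ball in $\mathbb R^k$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Logarithms are natural.

The eigenvalues $\lambda_j(S)$ of a symmetric matrix are in non-increasing order. A *leading subspace* of dimension $m$ is one spanned by eigenvectors for $\lambda_1,\dots,\lambda_m$. We use two standard facts [2], [3].

- **(F1)** (Poincaré, Ky Fan.) If $U$ has $m$ orthonormal columns, then $\lambda_j(U^TSU)\le\lambda_j(S)$. Equality holds for all $j\le m$ exactly when the columns span a leading subspace.
- **(F2)** For symmetric $n\times n$ matrices, $\operatorname{tr}(SS')\ge\sum_j\lambda_j(S)\lambda_{n+1-j}(S')$.

### B. Problem Statement

The codewords $x_0,\dots,x_{L-1}\sim\mathcal N(0,\Sigma_x)$ and the noise $e\sim\mathcal N(0,\Sigma_e)$ are independent vectors in $\mathbb R^n$. Both covariances are positive definite, and $L\ge2$. For a uniform message $i$, independent of these vectors, the detector observes
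$$y=x_i+e,\qquad z=\sum_{l=0}^{L-1}A_lx_l\in\mathbb R^k .$$
The *transform* $A=[A_0\ \cdots\ A_{L-1}]$ is a deterministic matrix of rank $k$. The error probability $P_e(A)$ of the MAP detector depends only on the row space of $A$. Its minimum over all transforms of rank $k$ is denoted by $P^*(k)$ and is non-increasing in $k$.

**Definition 2.1.** A transform is *symmetric* if its row space is invariant under permutations of the $L$ blocks. It is *common*, with matrix $T\in\mathbb R^{m\times n}$ of rank $m$, if $z=(Tx_0,\dots,Tx_{L-1})$. A common transform is symmetric and has $k=Lm$.

Choose $v_1,\dots,v_n$ with $\Sigma_xv_j=\gamma_j\Sigma_ev_j$, $v_j^T\Sigma_xv_l=\delta_{jl}$ and $\gamma_1\ge\dots\ge\gamma_n>0$. We call $v_j^Tx$ the $j$-th *mode* of $x$. From now on we use the modes as coordinates, so that
$$\Sigma_x=I,\qquad \Sigma_e=\Gamma^{-1},\qquad \Gamma=\operatorname{diag}(\gamma_j).$$
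We also put
$$h_j=\frac{\gamma_j}{2+\gamma_j},\qquad H=\operatorname{diag}(h_j),\qquad R=\Gamma(I+\Gamma)^{-1}.$$

In these coordinates, Theorem 4.1 of [1] says the following. For $L=2$, keeping the first $m$ modes of each codeword minimizes the expected Chernoff bound among common transforms. The minimum is $\frac12\prod_{j\le m}(1+\gamma_j/2)^{-1/2}$.

**Remark 2.1.** Kadota and Shepp [4] showed that extreme generalized eigenvectors are the best linear observables for discriminating two centered Gaussian signals. Their interlacing idea underlies Proposition 3.2(b) below. Their solution does not apply directly, because our measurements are taken before $y$ is available and cannot involve it.

**Remark 2.2.** Merhav [5] studies decoding from vector-quantized codewords over finite alphabets. Cung, Girish and Telatar [6] prove that truncation is the best linear sketch over $\mathbb F_2$ for testing correlations of opposite signs, by simulating one experiment from another. We use this classical method of comparison too. Neither work treats the Gaussian design problem above.

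## III. Error Probability of the Optimal Detector

For $w\in(0,\infty)^p$, let $\mathcal E_L(w)$ be the average MAP error for $L$ independent $\mathcal N(0,\operatorname{diag}w)$ codewords, fully known to the receiver, in noise $\mathcal N(0,I_p)$. For $p=0$ it equals $1-1/L$.

Throughout, $\tau=1+\omega^2$. Define
$$\Phi(\delta,a)=\frac1{2\pi}\int_{\mathbb R}\frac{\cos(a\omega)}{\tau}\,e^{-\tau\delta^2/2}\,d\omega .$$
The identity $\Phi(\delta,0)=Q(\delta)$, $\delta\ge0$, is Craig's formula [7]. With $\xi\sim\mathcal N(0,I_p)$, it gives
$$\mathcal E_2(w)=\mathbb E\,Q\Big(\sqrt{\tfrac12\textstyle\sum_jw_j\xi_j^2}\Big)=\frac1{2\pi}\int_{\mathbb R}\prod_j\Big(1+\frac{\tau w_j}2\Big)^{-1/2}\frac{d\omega}\tau. \tag{3.1}$$

**Proposition 3.1.** Let $\bar x=\frac1L\sum_lx_l$. A symmetric transform is equivalent to storing all $\Pi_D(x_l-\bar x)$ together with $\Pi_S\bar x$, for two orthogonal projections $\Pi_D,\Pi_S$. If their ranks are $p$ and $q$, then $k=(L-1)p+q$. Write $\Pi_D=UU^T$ with $U^TU=I_p$. Then $P_e=\mathcal E_L(w)$, where
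$$w_j=\lambda_j(U^TN^{-1}U),\qquad N=\Gamma^{-1}+\tfrac{L-1}L(I-\Pi_D)+\tfrac1L(I-\Pi_S). \tag{3.2}$$

*Proof:* See Appendix I.

We call $(p,q)$ the *type* of the transform.

For an unrestricted transform with $L=2$, put
$$d=(I+H)^{1/2}\frac{x_0-x_1}{\sqrt2},\qquad s=(I+H)^{1/2}\frac{x_0+x_1}{\sqrt2}.$$
After an invertible change of $z$, we may write $z=Fd+Gs$ with $FF^T+GG^T=I_k$. Define
$$C=FH^{1/2},\qquad Y=CC^T,\qquad Z=FHG^T+GHF^T,\qquad 
K_t=\begin{bmatrix}I+Y-tZ&tC\\ tC^T&I\end{bmatrix}.$$
For a unit vector $v$ we have $|v^TZv|\le2h_1\|F^Tv\|\|G^Tv\|\le h_1$. Hence $\|Z\|\le h_1<1$.

**Proposition 3.2.** Let $L=2$, and label the two messages by $\sigma=\pm1$.

(a) The detection problem is equivalent to observing $\mathcal N(0,K_\sigma)$.

(b) It is also equivalent to observing independent centered normal variables with variances $1+\sigma u_j^+$ and $1-\sigma u_j^-$, for $j\le\min(k,n)$, where $0\le u_j^\pm\le\sqrt{h_j}$. For the common transform that keeps the first $m$ modes, $u_j^\pm=\sqrt{h_j}$ for $j\le m$ and the others vanish.

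(c) With $\xi\sim\mathcal N(0,I_k)$,
$$P_e=\det(I-Z^2)^{1/4}\;\mathbb E\,\Phi(\delta,a), \tag{3.3}$$
where $\delta=\sqrt{\xi^TY\xi}$ and $a=\frac12(\xi^TZ\xi-\operatorname{tr}\operatorname{artanh}Z)$. For fixed $a$, $\Phi(\delta,a)$ is non-increasing in $\delta\ge0$.

*Proof:* See Appendix II.

## IV. Optimal Symmetric Transforms

**Definition 4.1.** For $0\le q\le p\le n$, the transform $A^{p,q}$ stores the first $p$ modes of the vectors $x_l-\bar x$ and the first $q$ modes of $\bar x$.

By (3.2), $P_e(A^{p,q})=\mathcal E_L(w^{p,q})$, where
$$w_j^{p,q}=\gamma_j\quad(j\le q),\qquad w_j^{p,q}=\frac{\gamma_j}{1+\gamma_j/L}\quad(q<j\le p).$$
The design of [1] is $A^{m,m}$.

Another transform of the same type can have some $w_j$ larger than $w_j^{p,q}$. We therefore compare products.

**Proposition 4.1.** For a symmetric transform of type $(p,q)$, let $q'=\min(p,q)$. Then $\prod_{j\le l}w_j\le\prod_{j\le l}w_j^{p,q'}$ for all $l\le p$.

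*Proof:* See Appendix III.

**Proposition 4.2.** Let $w,w'\in(0,\infty)^p$ and $L\ge2$.

(a) If $w\le w'$ coordinatewise and $w\ne w'$, then $\mathcal E_L(w)>\mathcal E_L(w')$.

(b) If both vectors are non-increasing and $\prod_{j\le l}w_j\le\prod_{j\le l}w'_j$ for all $l$, then $\mathcal E_L(w)\ge\mathcal E_L(w')$.

*Proof:* See Appendix IV.

**Theorem 4.1.** Let $L\ge2$, and let $\Sigma_x,\Sigma_e$ be arbitrary positive definite matrices.

(a) The least error probability among symmetric transforms of rank at most $k$ is
$$\min\big\{\mathcal E_L(w^{p,q}):\ 0\le q\le p\le n,\ (L-1)p+q\le k\big\}.$$
It is attained by the corresponding $A^{p,q}$.

(b) Every common transform with $m$ rows satisfies $P_e\ge\mathcal E_L(\gamma_1,\dots,\gamma_m)$. Equality holds if and only if the rows of $T$ span a leading subspace of $\Gamma$.

*Proof:* By Propositions 3.1, 4.1 and 4.2(b), a symmetric transform of type $(p,q)$ is no better than $A^{p,\min(p,q)}$, whose rank is no larger. This proves (a).

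For (b), both projections in (3.2) equal the projection onto the row space of $T$. Since $N\succeq\Gamma^{-1}$, (F1) gives $w_j\le\lambda_j(U^T\Gamma U)\le\gamma_j$. By Proposition 4.2(a), the stated bound holds, and equality forces $w_j=\gamma_j$ for all $j$. By (F1), the row space is then leading. The converse follows by substitution in (3.2). ∎

## V. Optimal Unrestricted Transforms

We first limit what any transform can gain. For $L=2$, we call $A^{k,0}$ the *difference transform*. It stores the first $k$ modes of $x_0-x_1$, and $w_j^{k,0}=2h_j$.

**Proposition 5.1.** For $L=2$ and $k\le n$,
$$\mathcal E_2(\gamma_1,\dots,\gamma_k)\le P^*(k)\le\mathcal E_2(2h_1,\dots,2h_k).$$

*Proof:* The difference transform gives the upper bound. For the lower bound, let $0\le u\le u'$ with $u'>0$. Multiply a centered normal variable of variance $1\pm u'$ by $\sqrt{u/u'}$, and add independent normal noise of variance $1-u/u'$. The result has variance $1\pm u$. By Proposition 3.2(b), every transform of rank $k$ can thus be simulated from $A^{k,k}$. ∎

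So mixing two codewords saves at most half of the storage used in [1]. Since $2h_j=\gamma_j/(1+\gamma_j/2)$, almost all of this saving is available at low SNR. There we can identify the exact optimum.

**Theorem 5.1.** Let $L=2$ and $2\le k\le n$, and suppose that
$$7\gamma_1^2\le(1-1/k)\,\gamma_k. \tag{5.1}$$
Then $P^*(k)=\mathcal E_2(2h_1,\dots,2h_k)$. A transform of rank $k$ attains this value if and only if $z=T(x_0-x_1)$, where the rows of $T$ span a leading subspace of $\Gamma$.

*Proof:* See Appendix V.

**Remark 5.1.** Condition (5.1) has the right order: 7 cannot be replaced by a constant below $1/2$. Take $\gamma_2=\dots=\gamma_k=c\gamma_1^2$ with $c<1/2$. As $k\to\infty$, the integrals (3.1) concentrate at $\omega=0$, and
$$\frac{P_e(A^{k-1,1})}{P_e(A^{k,0})}\to\sqrt{(1-h_1^2)(1+h_2)}.$$
This limit is less than 1 when $\gamma_1$ is small.

At high SNR, it is better to leave one codeword out.

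**Theorem 5.2.** Fix $L,n,k,\Sigma_x,\Sigma_e$. Replace the noise covariance by $\Sigma_e/\rho$, and let $\rho\to\infty$.

(a) With $m=\min(n,\lfloor k/(L-1)\rfloor)$, we have $P^*(k)=\rho^{-m/2+o(1)}$.

(b) If $L=2$ and $k\le n$, then
$$P^*(k)\sim\frac{V_k}{2\sqrt{\gamma_1\cdots\gamma_k}}\Big(\frac{k\log\rho}{4\pi\rho}\Big)^{k/2}.$$

Both rates are attained by storing the first $m$ modes of $x_0,\dots,x_{L-2}$ and nothing about $x_{L-1}$.

*Proof:* See Appendix VI.

For $L=2$ and even $k\le n$, (3.1) shows that the design of [1] has error of order $\rho^{-k/4}$. The optimum thus has twice its exponent.

Our last result covers every SNR when $\Sigma_x=\gamma\Sigma_e$. Put $h=\gamma/(2+\gamma)$, and for $|t|\le1$ define
$$c_1(t)=\frac12\max_\theta\log\frac{1+(1-t^2)h\cos^2\theta-th\sin2\theta}{(1-h\sin2\theta)^{\frac{1+t}2}(1+h\sin2\theta)^{\frac{1-t}2}},\qquad 
c_2(t)=\frac12\log\frac{1-t^2h}{1-h},$$
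$$J(k)=\max_{|t|\le1}\big[\min(k,2n-k)\,c_1(t)+(k-n)_+\,c_2(t)\big].$$

**Theorem 5.3.** Let $L=2$, $\Sigma_x=\gamma\Sigma_e$ and $1\le k\le2n$. Then
$$\tfrac12\exp\Big(-J(k)-\frac{4\sqrt{kh}}{1-h}\Big)\le P^*(k)\le\tfrac12e^{-J(k)}.$$
The upper bound is met by storing both $d_j$ and $s_j$ in $(k-n)_+$ modes, and $d_j\cos\theta+s_j\sin\theta$ in $\min(k,2n-k)$ other modes, at the maximizing $\theta$. For $1\le m<n$,
$$J(2m)\ge\frac m2\log\Big(1+\frac\gamma2\Big)+\min(m,n-m)\log\frac{1+h/2}{\sqrt{1+h}}. \tag{5.2}$$

*Proof:* See Appendix VII.

By (3.1), the first term in (5.2) is the error exponent of the design of [1]. The second term is positive for every $\gamma>0$.

## VI. Numerical Results

The values below are evaluations of the preceding formulas for $L=2$ and $\Sigma_x=\gamma\Sigma_e$. No proof depends on them.

*Exact error at low SNR:* Let $\gamma=0.1$ and $n=k=400$, so that (5.1) holds. The design of [1], with $m=200$, has error about $9\times10^{-4}$. The minimum over all linear transforms with the same storage is about $8\times10^{-6}$.

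*Exponent versus SNR:* The table gives the exponent per stored number for $k\le n$. The optimum $J(k)/k$ is at least every entry in the first three rows.

| $\gamma$ | 0.1 | 1 | 10 | 100 |
|---|---|---|---|---|
| Design of [1] | 0.0122 | 0.101 | 0.448 | 0.983 |
| Difference ($\theta=0$) | 0.0233 | 0.144 | 0.303 | 0.342 |
| One codeword ($\theta=\pi/4$) | 0.0123 | 0.109 | 0.545 | 1.345 |
| Limit from Proposition 5.1 | 0.0244 | 0.203 | 0.896 | 1.966 |

## VII. Conclusions

The transforms of [1] minimize the exact error probability among common transforms, for any codebook size, and the larger symmetric class also has an explicit optimum. For two codewords and $k\le n$, the unrestricted optimum stores their difference under condition (5.1). At high SNR, storing a single codeword is asymptotically optimal.

We have not found the exact unrestricted minimizer at intermediate SNR. For two codewords in that range, we have the bounds of Proposition 5.1 and, for proportional covariances, the exponent of Theorem 5.3.

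## Appendix I: Proof of Proposition 3.1

Let $\mathbf 1\in\mathbb R^L$ be the all-ones vector. The permutation matrices span the space of all matrices that preserve both $\mathbb R\mathbf 1$ and $\mathbf 1^\perp$, as follows from Birkhoff's theorem. So the row space, viewed in $\mathbb R^L\otimes\mathbb R^n$, is invariant under $B\otimes I$ for every such $B$.

Take $B=\mathbf 1\mathbf 1^T/L$, and $B=bb'^T$ with $b,b'\in\mathbf 1^\perp$. This shows that the row space equals $(\mathbf 1^\perp\otimes\mathcal D)\oplus(\mathbf 1\otimes\mathcal S)$ for two subspaces $\mathcal D,\mathcal S\subseteq\mathbb R^n$. Let $\Pi_D,\Pi_S$ project onto them.

Under message $i$,
$$y-\Pi_S\bar x=\Pi_D(x_i-\bar x)+\big[(I-\Pi_D)(x_i-\bar x)+(I-\Pi_S)\bar x+e\big].$$
The bracket is independent of $z$ and has law $\mathcal N(0,N)$ for every $i$. Translating a known constellation does not change its error probability, so we may replace the points $\Pi_D(x_i-\bar x)$ by $\Pi_Dx_i$.

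After whitening the noise, these points have covariance $N^{-1/2}UU^TN^{-1/2}$. Its nonzero eigenvalues are the $w_j$. ∎

## Appendix II: Proof of Proposition 3.2

**(a)** Put $\tilde y=R^{1/2}y$ and $\hat s=s-H^{1/2}\tilde y$. We have
$$y=\tfrac12(x_0+x_1)+\tfrac\sigma2(x_0-x_1)+e,\qquad R/2=H(I+H)^{-1}.$$
Hence the modes of $(d,\hat s,\tilde y)$ are independent triples with covariances
$$\begin{bmatrix}1+h_j&-\sigma h_j&\sigma\sqrt{h_j}\\-\sigma h_j&1&0\\ \sigma\sqrt{h_j}&0&1\end{bmatrix}. \tag{A.1}$$
The pair $(z,y)$ is equivalent to $(z-GH^{1/2}\tilde y,\tilde y)=(Fd+G\hat s,\tilde y)$, whose covariance is $K_\sigma$.

**(b)** Write $K_t=K_0+tK'$, and diagonalize $K'$ relative to $K_0$. This gives independent coordinates with variances $1+\sigma u$, where $u$ runs over the generalized eigenvalues. Coordinates with $u=0$ carry no information.

The quadratic form $K'$ vanishes on a subspace of codimension $k$. It therefore has at most $k$ positive and at most $k$ negative eigenvalues.

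The corresponding eigenvalues of (A.1) are $0$ and $\pm\sqrt{h_j}$. The forms $K_0,K'$ are restrictions to a subspace of the forms given by the direct sum of (A.1). Applying (F1) to $K'$ and $-K'$ gives $u_j^\pm\le\sqrt{h_j}$, and at most $n$ eigenvalues of each sign.

The transform $A^{m,m}$ keeps the first $m$ triples whole. The remaining modes of $y$ carry no information.

**(c)** The pairs $(K_1,K_{-1})$ and $(K_{-1}^{-1},K_1^{-1})$ have the same generalized eigenvalues, so they define equivalent tests. As the priors are equal, we may therefore use $K_\sigma$ as *precision* matrices.

Since $\det K_\sigma=\det(I-\sigma Z)$, the resulting densities on $\mathbb R^k\times\mathbb R^n$ are
$$\det(I-Z^2)^{1/4}\,\varphi(\xi)\,e^{\sigma a}\,\varphi(\zeta+\sigma C^T\xi).$$
For a standard normal scalar $g$,
$$\frac12\int\min_\sigma e^{\sigma a}\varphi(\zeta+\sigma C^T\xi)\,d\zeta=\frac12e^{-\delta^2/2}\,\mathbb E\,e^{-|a-\delta g|}=\Phi(\delta,a).$$
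The last step uses $e^{-|v|}=\frac1\pi\int\tau^{-1}\cos(v\omega)\,d\omega$. Integrating over $\xi$ proves (3.3).

The same display shows that $\Phi(\delta,a)$ is a weighted Bayes risk for testing $\mathcal N(\delta,1)$ against $\mathcal N(-\delta,1)$. A smaller $\delta$ can be simulated by scaling and adding noise, which proves monotonicity. ∎

## Appendix III: Proof of Proposition 4.1

Let $W$ contain orthonormal eigenvectors for the $l$ smallest eigenvalues of $N$. By (F1),
$$\prod_{j\le l}w_j\le\frac1{\det(W^TNW)}.$$
Put $B=W^T(\Gamma^{-1}+I/L)W$ and $S=W^T\Pi_SW$. Then $W^TNW\succeq B-S/L\succ0$.

By (F1), the increasingly ordered eigenvalues of $B$ satisfy $\beta_j\ge1/\gamma_j+1/L$. Also $0\preceq S\preceq I$, and $S$ has rank at most $q$. Hence $\lambda_j(B^{-1/2}SB^{-1/2})$ is at most $1/\beta_j$, and is zero for $j>q$. It follows that
$$\det(B-S/L)\ge\prod_{j\le\min(l,q)}(\beta_j-1/L)\prod_{q<j\le l}\beta_j\ge\prod_{j\le l}\frac1{w_j^{p,q'}}.\qquad∎$$

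## Appendix IV: Proof of Proposition 4.2

**(a)** Rescale so that the codewords $c_i$ are standard normal and the noise variances are $1/w_j$ or $1/w'_j$. The observation for $w$ is the observation for $w'$ plus independent noise. This gives the weak inequality.

If equality held, the two MAP decisions would agree almost surely, because the decision for $w'$ is almost surely unique. Choose $j$ with $w_j<w'_j$. Condition on the codebook, on the noisier observation, and on all coordinates of the better observation except the $j$-th.

That coordinate still has a positive density on $\mathbb R$. When it is large and positive, the better decision is $\arg\max_ic_{ij}$. When it is large and negative, the decision is $\arg\min_ic_{ij}$. The noisier decision is fixed by the conditioning, so the two cannot agree almost surely.

**(b)** We use Steiner symmetrization. Its use for random unions of sets is known; see [8], [9]. The inequality we need is proved here.

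For a density $f$, let $f^\sharp$ be its symmetric decreasing rearrangement along all lines in a fixed direction, and likewise for sets. Let $B$ be a centered ball and $\Omega$ a set of finite measure. Riesz's one-dimensional rearrangement inequality [10, Ch. 3] and Fubini's theorem give
$$\int_\Omega f*1_B\le\int_{\Omega^\sharp}f^\sharp*1_B .$$
Put $g=f*1_B$ and $\tilde g=f^\sharp*1_B$. Taking $\Omega=\{g>u\}$ yields $\int(g-u)_+\le\int(\tilde g-u)_+$ for $u>0$. Also $\int g=\int\tilde g$. For $0\le g\le1$,
$$1-(1-g)^L=Lg-L(L-1)\int_0^1(1-u)^{L-2}(g-u)_+\,du .$$
Therefore $\int[1-(1-g)^L]\ge\int[1-(1-\tilde g)^L]$.

For independent codewords of density $f$ in standard normal noise, $L$ times the probability of a correct decision is
$$\mathbb E\int\max_i\varphi(y-c_i)\,dy=\int_0^{\varphi(0)}\!\!\int\big[1-(1-f*1_{\{\varphi>v\}})^L\big]\,dy\,dv .$$
The sets $\{\varphi>v\}$ are centered balls. So replacing $f$ by $f^\sharp$ cannot decrease the error.

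Now suppose two coordinates have variances $\alpha,\beta$. Let $\alpha'$ lie between them, and put $\beta'=\alpha\beta/\alpha'$. Rotate this plane so that the first coordinate has variance $\alpha'$. The conditional variance of the second is then $\beta'$.

Symmetrizing along the second coordinate removes its conditional mean, and leaves independent coordinates with variances $\alpha',\beta'$. Thus moving two entries of $\log w$ toward each other, with their sum fixed, cannot decrease $\mathcal E_L$.

The hypothesis says that $\log w$ is weakly majorized by $\log w'$. By [3, 5.A.9 and 2.B.1], finitely many such moves and permutations take $\log w'$ to a vector that dominates $\log w$ coordinatewise. Part (a) completes the proof. ∎

## Appendix V: Proof of Theorem 5.1

Take any transform, and rotate $z$ so that $Y=\operatorname{diag}(\eta_1,\dots,\eta_k)$ with non-increasing entries. Put $\varepsilon=\|G\|_F^2$. All sums below run over $j\le k$.

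Since $\|F\|\le1$, we have $\eta_j\le h_j$. By (F2),
$$\sum_j\frac{\eta_j}{h_j}\le\operatorname{tr}(H^{-1}C^TC)=\|F\|_F^2=k-\varepsilon. \tag{A.2}$$
The definition of $Z$ gives
$$\|Z\|_F^2\le4h_1^2\varepsilon,\qquad \|Z\|_F^2\le4h_1\sum_jh_j. \tag{A.3}$$

Let $\delta_*^2=\sum_jh_j\xi_j^2$, so that $\delta\le\delta_*$. The difference transform has error $P_D=\mathbb E\,Q(\delta_*)$. We show that the loss from shrinking $Y$ outweighs any gain from $Z$.

For $v>0$, let $\pi_v$ be the probability density in $\omega$ proportional to $\tau^{-1}e^{-\tau v^2/2}$. Let $\kappa(v)$ be its second moment.

**Lemma A.1.** For $0\le\delta\le\delta_*$ with $\delta_*>0$, and every real $a$,
$$\log\Phi(\delta,a)\ge\log Q(\delta_*)+\frac{1+\kappa(\delta_*)}4(\delta_*^2-\delta^2)-\kappa(\delta_*)\,a^2 .$$

*Proof:* Since $\tau^{-1}e^{-\tau v^2/2}=\int_{v^2/2}^\infty e^{-u\tau}du$, the law $\pi_v$ is a mixture of centered normal laws. Jensen's inequality over the mixing variance gives
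$$\Phi(v,a)=Q(v)\,\mathbb E_{\pi_v}\cos(a\omega)\ge Q(v)\,e^{-a^2\kappa(v)/2}.$$

Under $\pi_v$, the variable $u=v\omega$ has density proportional to $e^{-u^2/2}/(v^2+u^2)$. Increasing $v$ multiplies this density by an increasing function of $u^2$. Hence $v^2\kappa(v)$ is non-decreasing.

Take $v^2=(\delta^2+\delta_*^2)/2$. Then $\Phi(\delta,a)\ge\Phi(v,a)$ and $\kappa(v)\le2\kappa(\delta_*)$. By Jensen's inequality again,
$$\frac{Q(v)}{Q(\delta_*)}=\mathbb E_{\pi_{\delta_*}}e^{\tau(\delta_*^2-v^2)/2}\ge\exp\Big(\frac{1+\kappa(\delta_*)}4(\delta_*^2-\delta^2)\Big).$$
Combining these bounds proves the lemma. ∎

Let $\nu$ be the probability law of $(\omega,\xi)$ with density proportional to $\tau^{-1}e^{-\tau\delta_*^2/2}\varphi(\xi)$. Its $\xi$-marginal is $Q(\delta_*)\varphi(\xi)/P_D$, and the conditional law of $\omega$ is $\pi_{\delta_*}$. Formula (3.3), Lemma A.1 and Jensen's inequality yield
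$$4\log\frac{P_e}{P_D}\ge\mathbb E_\nu[\tau(\delta_*^2-\delta^2)]-\mathbb E_\nu[\omega^2(2a)^2]+\log\det(I-Z^2). \tag{A.4}$$
The estimates below show that both expectations are finite.

Put $b_j=\tau h_j/(1+\tau h_j)$ and $b=\sum_jb_j$. Given $\omega$, the $\xi_j$ are independent with laws $\mathcal N(0,1-b_j)$. The density of $\omega$ is proportional to $\Delta(\omega)/\tau$, where
$$\Delta(\omega)=\prod_j(1+\tau h_j)^{-1/2}.$$
As $k\ge2$, $\Delta$ is integrable and $\mu=\mathbb E_\nu\tau$ is finite. Since $-\omega\Delta'=\omega^2b\,\Delta/\tau$, integration by parts gives
$$\mathbb E_\nu[\omega^2b]=\mu. \tag{A.5}$$

*The first term of (A.4).* The smallest $b_j$ is $b_k$. By (A.2), this term equals
$$\mathbb E_\nu\sum_jb_j(1-\eta_j/h_j)\ge\varepsilon\,\mathbb E_\nu b_k .$$
We have $(1+h_k)b_k=h_k(\tau-\omega^2b_k)$, and (A.5) gives $\mathbb E_\nu[\omega^2b_k]\le\mu/k$. So the first term is at least
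$$\varepsilon\mu\Big(1-\frac1k\Big)\frac{h_k}{1+h_k}=\varepsilon\mu\Big(1-\frac1k\Big)\frac{\gamma_k}{2(1+\gamma_k)}\ge\frac{3.5\,\varepsilon\mu\gamma_1^2}{1+\gamma_k}. \tag{A.6}$$

*The other two terms.* Given $\omega$, the variable $2a$ has variance at most $2\|Z\|_F^2$ and mean
$$-\sum_jb_jZ_{jj}-\operatorname{tr}(\operatorname{artanh}Z-Z).$$
The sum has absolute value at most $\|Z\|_F\sqrt b$.

Condition (5.1) implies $\gamma_1\le1/7$, so $h_1\le1/15$. Using (A.3) and $\sum_jh_j\le(1+h_1)b$, we get
$$|\operatorname{tr}(\operatorname{artanh}Z-Z)|\le\frac{h_1\|Z\|_F^2}{3(1-h_1^2)}\le\frac{2h_1\sqrt{h_1(1+h_1)}}{3(1-h_1^2)}\|Z\|_F\sqrt b\le\frac{\|Z\|_F\sqrt b}{84}.$$
By (A.5), it follows that
$$\mathbb E_\nu[\omega^2(2a)^2]\le\|Z\|_F^2\,[2(\mu-1)+1.03\mu].$$
Also $-\log\det(I-Z^2)\le2\|Z\|_F^2$. Together, the two terms subtract at most
$$3.03\,\mu\|Z\|_F^2\le\frac{3.03\,\varepsilon\mu\gamma_1^2}{1+\gamma_k}. \tag{A.7}$$
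Here we used (A.3) and $4h_1^2\le\gamma_1^2/(1+\gamma_1)$.

Comparing (A.6) with (A.7), we find $P_e>P_D$ whenever $G\ne0$.

If $G=0$, then $P_e=\mathbb E\,Q(\delta)\ge P_D$, with equality exactly when $\eta_j=h_j$ for all $j$. By (F1), this means that the rows of $F$ span a leading subspace of $H$, equivalently of $\Gamma$. Multiplication by $(I+H)^{1/2}$ preserves such subspaces. ∎

## Appendix VI: Proof of Theorem 5.2

Here the mode SNRs are $\rho\gamma_j$, and $H$ and $R$ are formed from them.

*Achievability.* The case $m=0$ is trivial. Otherwise, say that a codeword $i\le L-2$ passes if
$$\sum_{j\le m}\rho\gamma_j(y_j-x_{ij})^2\le m\log\rho .$$
Output the first codeword that passes, or $L-1$ if none does.

A transmitted codeword fails with probability
$$\Pr(\chi_m^2>m\log\rho)=O\big(\rho^{-m/2}(\log\rho)^{m/2-1}\big).$$
For any other codeword, the differences $y_j-x_{ij}$ are independent normal variables with variance at least 2. It therefore passes with probability at most
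$$V_m(\gamma_1\cdots\gamma_m)^{-1/2}\Big(\frac{m\log\rho}{4\pi\rho}\Big)^{m/2}.$$
A union bound proves the upper bound in (a). For $L=2$, each kind of error has prior weight $1/2$, which proves the upper bound in (b).

*A pairwise bound.* Two nondegenerate centered Gaussian densities $f_\pm$ can be brought to covariances $\operatorname{diag}(\alpha,\mathbf 1)$ and $\operatorname{diag}(\mathbf 1,\beta)$, with all $\alpha_j,\beta_j\ge1$. Put $\bar\alpha=\prod\alpha_j$ and $\bar\beta=\prod\beta_j$, and assume by symmetry that $\bar\alpha\ge\bar\beta$.

Let $\xi\in\mathbb R^r$ be the first block of coordinates. In the second block, bound both exponential factors below by the standard normal one, and integrate. This gives
$$\int\min(f_+,f_-)\ge\int\min\Big(\frac{e^{-\sum_j\xi_j^2/(2\alpha_j)}}{\sqrt{\bar\alpha}},\frac{e^{-\|\xi\|^2/2}}{\sqrt{\bar\beta}}\Big)\frac{d\xi}{(2\pi)^{r/2}}\ge\frac1{\sqrt{\bar\alpha}}. \tag{A.8}$$

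*Converse for (a).* Normalize $\sum_iA_iA_i^T=I_k$. Under message $i$, the vector $(z,R^{1/2}y)$ has density $f_i$ and covariance
$$S_i=\begin{bmatrix}I&A_iR^{1/2}\\R^{1/2}A_i^T&I\end{bmatrix}\preceq2I .$$
Let $m_i\le n$ count the eigenvalues of $A_iA_i^T$ above $k/(k+1)$. Then
$$\det S_i=\det(I-A_iRA_i^T)\ge(1+\rho\gamma_1)^{-m_i}(k+1)^{-k}.$$
Taking traces gives $\sum_im_i\le k$. Hence the two smallest counts, say $m_i$ and $m_l$, are at most $m$.

The product of the eigenvalues of $S_l^{-1}S_i$ that exceed 1 is at most $\det(2S_l^{-1})=O(\rho^m)$. The same holds with $i$ and $l$ exchanged. By (A.8),
$$P_e\ge\frac1L\int\min(f_i,f_l)\ge c\rho^{-m/2},$$
where $c>0$ does not depend on the transform or on $\rho\ge1$.

*Converse for (b).* By Proposition 3.2(b), we may take $r=k$ in (A.8). Each $\alpha_j$ and $\beta_j$ has the form $(1+u_j^\pm)/(1-u_j^\pm)$, so
$$\alpha_j,\beta_j\le\frac4{1-h_j}=4+2\rho\gamma_j .$$
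Over all $2k$ values $u=u_j^\pm$,
$$\prod(1-u^2)=\frac{\det K_1\det K_{-1}}{(\det K_0)^2}=\frac{\det(I-Z^2)}{\det(I+Y)^2}\ge\Big(\frac{1-h_1}4\Big)^k .$$
Consequently $\bar\alpha\bar\beta=O(\rho^k)$, uniformly over transforms.

For an optimal transform, the achievability bound and (A.8) force $\bar\alpha\ge c(\rho/\log\rho)^k$. It follows that
$$\bar\beta=O((\log\rho)^k),\qquad \min_j\alpha_j\ge\frac{c'\rho}{(\log\rho)^k},\qquad \log(\bar\alpha/\bar\beta)\sim k\log\rho .$$
On the ball $\|\xi\|^2\le\log(\bar\alpha/\bar\beta)$, the minimum inside (A.8) is therefore $(1-o(1))\bar\alpha^{-1/2}$ uniformly. Thus
$$P^*(k)\ge\frac{1-o(1)}2\,(2\pi)^{-k/2}\,V_k\,(k\log\rho)^{k/2}\prod_{j\le k}(4+2\rho\gamma_j)^{-1/2},$$
which matches the upper bound. ∎

## Appendix VII: Proof of Theorem 5.3

Let $f_\pm$ be the densities $\mathcal N(0,K_{\pm1})$, and put $W=[F\ G]$. Define
$$\psi_t=-\log\int f_+^{(1-t)/2}f_-^{(1+t)/2},\qquad M_t=\begin{bmatrix}1+(1-t^2)h&-th\\-th&1\end{bmatrix}.$$
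By the Schur complement formula, $\det K_t=\det(W(M_t\otimes I)W^T)$. Gaussian integration gives
$$\psi_t(W)=\frac12\log\frac{\det(W(M_t\otimes I)W^T)}{\det(W(M_1\otimes I)W^T)^{\frac{1+t}2}\det(W(M_{-1}\otimes I)W^T)^{\frac{1-t}2}}. \tag{A.9}$$
This depends only on the row space of $W$. For a single mode, its maximum over one row is $c_1(t)$, and its value for two rows is $c_2(t)$.

It is additive over modes for the transform described in the theorem. That transform therefore attains $\psi_t=J(k)$ at the maximizing $t$, and Chernoff's bound gives $P^*(k)\le\frac12e^{-J(k)}$.

**Lemma A.2.** Replace $M_t,M_1,M_{-1}$ in (A.9) by any three positive definite $2\times2$ matrices. Let $c$ be the maximum of the expression over one row when $n=1$. Then for every $n$ and every $W$ with $l$ independent rows, the expression is at most $lc$.

*Proof:* Choose a basis of the row space that is orthogonal for both forms in the denominator. By Hadamard's inequality for the numerator, it suffices to treat one row. Split that row into its modes $v_1,\dots,v_n\in\mathbb R^2$. Then
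$$\sum_jv_j^TM_tv_j\le e^{2c}\sum_j(v_j^TM_1v_j)^{\frac{1+t}2}(v_j^TM_{-1}v_j)^{\frac{1-t}2},$$
and Hölder's inequality finishes the proof. ∎

For $k\le n$, the lemma gives $\psi_t(W)\le kc_1(t)$.

For $k>n$, complete $W$ to an orthogonal matrix by rows $W_\perp$. Jacobi's identity $\det(WSW^T)=\det S\,\det(W_\perp S^{-1}W_\perp^T)$ shows that
$$\psi_t(W)=nc_2(t)+\psi'_t(W_\perp),$$
where $\psi'_t$ is (A.9) with the three matrices inverted. The same identity for a single mode shows that the one-row maximum of $\psi'_t$ is $c_1(t)-c_2(t)$. The lemma now gives
$$\psi_t(W)\le(2n-k)c_1(t)+(k-n)c_2(t).$$
In both cases, $\max_t\psi_t(W)\le J(k)$.

It remains to bound $P_e$ below, which we do by the standard tilting argument. If $f_+=f_-$, then $P_e=1/2$. Otherwise, $\psi_t$ has an interior maximum. At that $t$, the log-likelihood ratio $\ell=\log(f_+/f_-)$ has mean zero under the density $e^{\psi_t}f_+^{(1-t)/2}f_-^{(1+t)/2}$.

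In the coordinates of Proposition 3.2(b), $\ell$ is a constant plus at most $2k$ independent terms $u\xi^2/(1-u^2)$. Here $|u|\le\sqrt h$, and each $\xi$ has variance at most 2 under the tilted density. So $\operatorname{Var}\ell\le16kh/(1-h)^2$. By Jensen's inequality,
$$P_e\ge\tfrac12e^{-\psi_t}\,\mathbb E\,e^{-|\ell|}\ge\tfrac12\exp\Big(-J(k)-\frac{4\sqrt{kh}}{1-h}\Big).$$

Finally, take $t=0$ and $\theta=\pi/4$. Then
$$c_2(0)=\tfrac12\log\Big(1+\frac\gamma2\Big),\qquad c_1(0)-\tfrac12c_2(0)\ge\tfrac12\log\frac{1+h/2}{\sqrt{1+h}}.$$
Substituting in the definition of $J(2m)$ gives (5.2). ∎

## References

[1] O. Özyeşil, M. K. Mıhçak and Y. Altuğ, "On detection with partial information in the Gaussian setup," arXiv:0910.5261, 2009.

[2] R. A. Horn and C. R. Johnson, *Matrix Analysis*, 2nd ed., Cambridge University Press, 2013.

[3] A. W. Marshall, I. Olkin and B. C. Arnold, *Inequalities: Theory of Majorization and Its Applications*, 2nd ed., Springer, 2011.

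[4] T. T. Kadota and L. A. Shepp, "On the best finite set of linear observables for discriminating two Gaussian signals," *IEEE Trans. Inf. Theory*, vol. 13, 1967.

[5] N. Merhav, "Reliability of universal decoding based on vector-quantized codewords," arXiv:1609.08868, 2016.

[6] R. D. H. Cung, A. Girish and E. Telatar, "On the optimality of truncation among binary linear sketches," arXiv:2611.03979, 2026.

[7] J. W. Craig, "A new, simple and exact result for calculating the probability of error for two-dimensional signal constellations," *Proc. IEEE MILCOM*, 1991.

[8] G. Paouris and P. Pivovarov, "Randomized isoperimetric inequalities," arXiv:1607.00519, 2016.

[9] P. Balister, B. Bollobás, I. Leader and M. Tiba, "Random translates in Minkowski sums," arXiv:2309.00103, 2023.

[10] E. H. Lieb and M. Loss, *Analysis*, 2nd ed., American Mathematical Society, 2001.
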